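\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\X}{\bm{X}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bs}{\bm{s}}
\newcommand{\be}{\bm{e}}
\newcommand{\br}{\bm{r}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bN}{\bm{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\Seff}{S_{\mathsf{eff}}}
\newcommand{\NS}{\texttt{Network-SARAH}}
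\newcommand{\NV}{\texttt{Network-SVRG}}

\title{Averaging Can Make \NS{} Diverge:\\
Warm-Up and Sharp Communication--Computation Trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to save communication is to let every agent run the inner loop of a variance-reduced method and then average the results. \NV{} and \NS{} are built this way. They look alike in experiments, but the first has been proved to converge for strongly convex losses and the second only for quadratic ones.

This paper shows that the difference is real. With the usual parameters, \NS{} can diverge exponentially in expectation even if all agents hold the same data, averaging is exact, and the Hessian stays within an arbitrarily small relative distance of a fixed matrix. One agent converges on the same problem, while any $n\ge2$ agents do not. We then show that a geometric warm-up of the step size inside each inner loop restores linear convergence, for all strongly convex losses and any degree of heterogeneity. With $S$ local steps, condition number $\kappa=L/\sigma$ and homogeneity parameter $\beta$, it takes $O(1+\beta/\sigma+\kappa\log(1+S)/S)$ iterations per constant factor of accuracy. No schedule of step sizes (at most $1/L$) and batch sizes has a better worst-case rate, and this includes the logarithm. Without warm-up the last term becomes $\Theta(\kappa/\sqrt S)$. Hence a rate independent of $\kappa$ costs \NS{} $\Theta(\kappa^2)$ local steps without warm-up and $\Theta(\kappa\log\kappa)$ with it, against $O(\kappa)$ for \NV.
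\end{abstract}

\section{Introduction}

In distributed learning, communication is often more expensive than local computation. Many algorithms therefore let the agents work alone for a while and then average their parameters, either through a server or by gossip over a network. For convex problems the averaging step is usually taken to be harmless, because it cannot increase the mean loss.

Li, Cen, Chen and Chi \cite{LCCC} turned this pattern into a general recipe for networks. Each agent tracks the global gradient, runs a local solver from that estimate, and mixes the output with its neighbors. Taking the inner loop of SVRG \cite{JZ} or SARAH \cite{NLST} as the solver gives \NV{} and \NS. With step size of order $1/L$ and $O(\kappa)$ local steps, both converge at a rate independent of $\kappa$ on sufficiently homogeneous data. For \NS, however, this is proved only for quadratic losses \cite[Theorem~5]{LCCC}.

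The restriction looks technical. SARAH does not need it on one machine. Neither does its master/slave version, in which the server keeps the output of one random worker \cite[Theorem~2]{CZCCL}, and averaging the workers is mentioned there as a possible improvement \cite[Remark~1]{CZCCL}. We ask the opposite question.
\begin{quote}
\emph{Can averaging independent runs of a convergent local solver destroy its convergence? If so, how much local computation does it take to make averaging safe?}
\end{quote}

\subsection{Our Contributions}

We answer both parts for \NS, up to absolute constants.

\paragraph{Divergence caused by averaging.}
We construct a ridge regression problem with a small analytic perturbation on which \NS{} diverges (Theorem~\ref{thm:div}). There is no heterogeneity, consensus error or tracking error. The construction works for every $n\ge2$, and its sample size and dimension are at most $\min\{S,\kappa\}$. The quadratic guarantee of \cite{LCCC} therefore does not extend even to nearly quadratic losses.

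\paragraph{Algorithmic developments.}
The instability is created at the start of the inner loop, and it can be removed by letting the step size grow geometrically within each loop. No other part of the algorithm changes. The resulting method converges linearly for all strongly convex losses (Theorem~\ref{thm:conv} and Corollary~\ref{cor:rates}). It needs neither the condition $\beta\le\sigma/200$ of \cite{LCCC} nor a proximal term.

\paragraph{Performance analysis.}
We prove matching lower bounds on a single instance that works against all schedules at once (Theorem~\ref{thm:opt}). Table~\ref{tab} lists the resulting trade-offs. Warm-up gives a polynomial gain over every non-increasing schedule, and its shape changes the exponent. Geometric warm-up is optimal, and the remaining logarithmic gap to \NV{} cannot be closed by scheduling.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
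\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Losses & Iterations per $\log(1/\varepsilon)$ & $S$ for a $\kappa$-free rate\\ \hline\hline
\NV{} \cite{LCCC} & Strongly convex & $O(1)$ if $\beta\le\frac{\sigma}{200}$, $S\gtrsim\kappa$ & $O(\kappa)$\\ \hline
\NS{} \cite{LCCC} & Quadratic & $O(1)$ if $\beta\le\frac{\sigma}{200}$, $S\gtrsim\kappa$ & $O(\kappa)$\\ \hline\hline
No warm-up & Strongly convex & $\Theta\big(1+\frac\beta\sigma+\frac{\kappa}{\sqrt S}\big)$ & $\Theta(\kappa^2)$\\ \hline
Linear warm-up & Strongly convex & $\Theta\big(1+\frac\beta\sigma+\frac{\kappa}{S^{2/3}}\big)$ & $\Theta(\kappa^{3/2})$\\ \hline
Geometric warm-up (optimal) & Strongly convex & $\Theta\big(1+\frac\beta\sigma+\frac{\kappa\log(1+S)}{S}\big)$ & $\Theta(\kappa\log\kappa)$\\ \hline
\end{tabular}
\caption{Worst-case rates with $S$ local steps per iteration. The last three rows are our results for \NS, with the best step sizes of each type. The last column assumes $\beta=O(\sigma)$.}
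\label{tab}
\end{table}

\subsection{Related Work}

On one machine, recursive estimators allow steps of order $1/L$ when the sample losses are convex. This holds for SARAH \cite{NLST} and for its loopless form \cite{CR}, and both analyses keep track of gradient norms. Distributed analyses of long recursive inner loops either assume quadratic losses \cite{LCCC} or typically keep the output of one selected worker \cite{CZCCL,MS,PWWBS}. Other methods communicate during the inner loop \cite{LLC}. For nonconvex losses, \cite[Theorem~5]{CZCCL} controls the function value with steps of order $1/(L\sqrt S+\beta S)$. That step size gives the upper bound in our ``no warm-up'' row, so what is new in that row is the lower bound. The energy inequality in our Lemma~\ref{lem:energy} is from \cite{NLST}, and our treatment of consensus and tracking errors follows \cite{LCCC}.

For local SGD with additive noise, a non-quadratic loss turns centered noise into a bias that survives averaging and limits the rate \cite{WPS,GYM}. Our construction uses a bias of this kind. Here, however, the noise is proportional to the current error, so the bias feeds back into the next iteration and can be amplified without bound. Tovmasyan et al.\ \cite{THSRS} recently found sharp constant-step rates for SCAFFOLD under Hessian similarity. Their restriction on the total step length per round, and their use of a second-order recurrence to prove it necessary, correspond to our term $\beta/\sigma$.

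Warm-up has been explained through generalized smoothness (see, e.g., \cite{RVBTB}), and it has been used across rounds for local gradient descent on logistic regression \cite{CWL}. Closest in mechanism is a two-mode example of Topollai and Choromanska \cite{TC}, in which sampling noise leaks from a sharp mode into a flat one and small early steps reduce the leak. That leak is one half of our feedback loop. The other half is that averaging sends the error back to the sharp mode. We are not aware of an earlier result showing that averaging destabilizes SARAH, or determining the cost of preventing this.

Our lower bounds concern \NS{} with arbitrary schedules, and they are not oracle lower bounds. Accelerated proximal methods achieve a square-root dependence on $\beta/\sigma$ \cite{TSCG,TJRS}.

\paragraph{Paper organization and notations.}
Section~\ref{sec:setup} describes the setting. Section~\ref{sec:div} presents the divergence result, and Section~\ref{sec:warm} presents the warm-up schedules and their optimality. All proofs are in the appendix. We write $\|\cdot\|$ for the Euclidean and spectral norms. The letter $C$ denotes absolute constants, which may change from line to line.

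\section{Problem Formulation and Preliminaries}\label{sec:setup}

\subsection{Network-Distributed Optimization}

There are $n$ agents, and agent $j$ holds a set $\mathcal M_j$ of $m$ samples. Together they minimize
\[
f(\x)=\frac1n\sum_{j=1}^n f_j(\x),\qquad f_j(\x)=\frac1m\sum_{\z\in\mathcal M_j}\ell(\x;\z),\qquad \x\in\RR^d .
\]
The minimum value is $f^\star$. Communication uses a mixing matrix $\bW$ that respects the network and has unit row and column sums. Put $\bJ=\frac1n\bm1\bm1^\top$ and $\alpha_0=\|\bW-\bJ\|<1$. In each iteration the agents spend $K$ rounds applying a matrix $\bP$. This is either $\bW^K$ or, for symmetric $\bW$, a Chebyshev polynomial in $\bW$ \cite{SBBLM}. We use only that $\bP$ has unit row and column sums, together with the number
\[
\alpha=\|\bP-\bJ\|.
\]
The case $\alpha=0$ is exact averaging.

\subsection{\NS{} with a Schedule}

A \emph{schedule} is a list of step sizes $\delta_1,\dots,\delta_S\in(0,1/L]$ and batch sizes $b_1,\dots,b_S\ge1$, where $L$ is the smoothness constant below. It is fixed in advance and used by every agent in every iteration. Write
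\[
T_s=\delta_1+\dots+\delta_s,\qquad T=T_S,\qquad B=b_1+\dots+b_S .
\]
We think of $T_s$ as the time elapsed in the inner loop, and we call $B$ the \emph{budget}. Algorithm~\ref{alg} with $\delta_s\equiv\delta$ and $b_s\equiv1$ is the method of \cite{LCCC}. Their experiments use Option~I and their theory uses Option~II. All our theorems hold for both.

\begin{algorithm}[ht]
\caption{\NS{} with a schedule}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{initialization:} all $\x_j^{(0)}=\y_j^{(0)}$ equal a common point, and $\bs_j^{(0)}=\nabla f_j(\y_j^{(0)})$.
\FOR{$t=1,2,\dots$ and all agents $j$ in parallel}
\STATE $\y_j^{(t)}=\sum_iP_{ji}\x_i^{(t-1)}$ and $\bs_j^{(t)}=\sum_iP_{ji}\bs_i^{(t-1)}+\nabla f_j(\y_j^{(t)})-\nabla f_j(\y_j^{(t-1)})$.
\STATE $\bu^0=\y_j^{(t)}$ and $\bv^0=\bs_j^{(t)}$.
\FOR{$s=1,\dots,S$}
\STATE $\bu^s=\bu^{s-1}-\delta_s\bv^{s-1}$.
\STATE Draw a batch $\mathcal B_s$ of $b_s$ independent uniform samples from $\mathcal M_j$.
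\STATE $\bv^s=\bv^{s-1}+\frac1{b_s}\sum_{\z\in\mathcal B_s}\big(\nabla\ell(\bu^s;\z)-\nabla\ell(\bu^{s-1};\z)\big)$.
\ENDFOR
\STATE Option I: $\x_j^{(t)}=\bu^S$. \quad Option II: $\x_j^{(t)}=\bu^s$ with probability $\delta_s/T$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All random choices are independent across steps, agents and iterations.

\subsection{Assumptions and Key Parameters}

\begin{assumption}\label{as}
Every $\ell(\cdot;\z)$ is convex with $L$-Lipschitz gradient, every $f_j$ is $\sigma$-strongly convex, and every $\nabla(f_j-f)$ is $\beta$-Lipschitz. We set $\kappa=L/\sigma$ and, without loss of generality, take $\beta\le L-\sigma$.
\end{assumption}

The next two quantities measure how noisy the early steps are, relative to the length of the loop.

\begin{definition}[Amplification parameters]
Let $\tau=\min\{T,1/\sigma\}$ and $V(\theta)=\sum_{s:\,T_{s-1}<\theta}\delta_s^2/b_s$. Define
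\[
\Gamma=\max_{1\le s\le S}\ \frac{L\delta_s}{b_s}\cdot\frac{LT}{1+LT_s},
\qquad
\Lambda=L\tau\sup_{\theta\ge1/L}\frac{V(\theta)}{\theta^2}.
\]
\end{definition}

We will show that a small $\Gamma$ gives convergence and a large $\Lambda$ allows divergence. They are pointwise and cumulative versions of one quantity. If $T\le1/\sigma$ and $\delta_s/b_s$ is non-decreasing, then $\Lambda/6\le\Gamma\le\max\{2,4\Lambda\}$.\footnote{For $\theta\ge1/L$, the steps counted in $V(\theta)$ have total length at most $2\theta$ and satisfy $\delta_s/b_s\le3\Gamma\theta/(LT)$. This gives $\Lambda\le6\Gamma$. Conversely, let $s$ attain $\Gamma$ and put $\theta=2(T_s+1/L)$, so that $\Gamma=2LT\delta_s/(b_s\theta)$. If $\theta>T$, then $\Gamma\le2$. Otherwise $V(\theta)\ge(\delta_s/b_s)\theta/2$, and so $\Lambda\ge\Gamma/4$.}

\section{\NS: Divergence under Averaging}\label{sec:div}

\subsection{The Mechanism}

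Consider a loss with a narrow, slightly curved valley. Start all agents at one point on its steep wall, where the gradient is large although the loss is small.
\begin{itemize}
\item Each agent reaches the valley floor quickly. On the way its estimator picks up an error proportional to the large initial gradient. The recursive update never forgets this error.
\item For the rest of the loop, the error drives the agent along the floor. Different agents move in different directions. They end with small gradients, but far from the minimizer.
\item Since the valley is curved, the average of these points lies on the wall again, and higher than before.
\end{itemize}
Thus the inner loop reduces the gradient norm but raises the loss, while averaging reduces the loss but raises the gradient norm. For a quadratic loss the valley is straight, and the third step does not occur.

\subsection{Theoretical Results}

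When $\alpha=0$ all $\y_j^{(t)}$ coincide, and we write $\y^{(t)}$ for their common value. The following theorem is proved in Appendix~\ref{app:div}.

\begin{theorem}[Divergence with identical data]\label{thm:div}
There is an absolute constant $\eta_0\in(0,1/2]$ with the following property. Let $0<\eta\le\eta_0$, $n\ge2$ and $0<\sigma\le L$, and consider any schedule with $\Lambda\ge6\eta^{-12}$. Then there are a problem and a starting point such that:
\begin{itemize}
\item[(a)] all agents hold the same samples, the losses are real-analytic, Assumption~\ref{as} holds with $\beta=0$, and $m,d\le\min\{S,\kappa\}$;
\item[(b)] $(1-3\eta)\bm H\preceq\nabla^2f(\x)\preceq(1+3\eta)\bm H$ for all $\x$, with a fixed matrix $\bm H$;
\item[(c)] Algorithm~\ref{alg} with $\alpha=0$ satisfies, for every $t\ge1$,
\[
\mathbb P\Big\{f(\y^{(t+1)})-f^\star\ge4^t\big(f(\y^{(0)})-f^\star\big)>0\Big\}\ge(1-\eta)^t .
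\]
\end{itemize}
In particular, $\EE f(\y^{(t+1)})-f^\star\ge2^t\big(f(\y^{(0)})-f^\star\big)$.
\end{theorem}

For a constant step $\delta$ with $b_s\equiv1$ and $T\ge1/\sigma$, taking $\theta=1/L$ shows that $\Lambda\ge\kappa L\delta$. Stability then requires $\delta=O(1/(\kappa L))$, however long the inner loop is. The parameters of \cite{LCCC} for $\beta=0$ are $\delta=2/(9L)$ and $S=18\kappa$. They give $\Lambda\ge2\kappa/9$, so the theorem applies to them once $\kappa$ is large.

\begin{remark}
With these parameters and Option~II, each of the following changes restores convergence on the same problem: using one agent, keeping the output of one random agent \cite[Theorem~2]{CZCCL}, or deleting the non-quadratic perturbation \cite[Theorem~5]{LCCC}. Since $\alpha=0$, the theorem also applies to the master/slave method with averaging.
\end{remark}

\begin{remark}
Divergence is in expectation, which is the sense in which the positive results are stated. By (c), the growth also lasts for $\lfloor 0.01/\eta\rfloor$ iterations with probability at least $0.99$. We do not claim almost sure divergence. The constants and the exponent $12$ have not been optimized.
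\end{remark}

\section{Warm-Up: Algorithm and Convergence}\label{sec:warm}

\subsection{Algorithm Development}

A gradient component that disappears by time $\theta$ pays for a decrease of the loss proportional to $\theta$. The error it leaves in the estimator acts for time $T$. To balance the two, the step size at time $\theta$ should be proportional to $\theta/T$, which means geometric growth. We compare three schedules with $b_s\equiv1$ and total length $T$. To each we attach an effective number of steps $\Seff$:
\begin{subequations}\label{eq:sched}
\begin{align}
\text{constant:}\quad&\delta_s=T/S, &\Seff&=\sqrt S;\label{eq:const}\\
\text{linear:}\quad&\delta_s=(2s-1)T/S^2, &\Seff&=S^{2/3};\label{eq:lin}\\
\text{geometric:}\quad&\delta_s=\big[(1+LT)^{s/S}-(1+LT)^{(s-1)/S}\big]/L, &\Seff&=S/\log(1+S).\label{eq:geo}
\end{align}
\end{subequations}

\subsection{Theoretical Guarantees}

We combine the optimization, tracking and consensus errors into
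\[
\Phi^{(t)}=\sum_{j=1}^n\Big[f(\y_j^{(t)})-f^\star+2T\big\|\bs_j^{(t)}-\nabla f(\y_j^{(t)})\big\|^2+L(1+100LT)\big\|\y_j^{(t)}-\overline\y^{(t)}\big\|^2\Big],
\]
where $\overline\y^{(t)}$ is the mean of the $\y_j^{(t)}$. The next two results are proved in Appendix~\ref{app:conv}.

\begin{theorem}[Convergence under strongly convex losses]\label{thm:conv}
Suppose that Assumption~\ref{as} holds and that
\[
\max_s\delta_s\le\frac1{2L},\qquad\Gamma\le\frac1{30},\qquad(\sigma+\beta)T\le\frac1{100},\qquad\alpha\le\frac1{100(1+LT)} .
\]
Then $\EE\,\Phi^{(t+1)}\le(1-\sigma T/3)^t\,\Phi^{(1)}$ for all $t\ge0$.
\end{theorem}

\begin{corollary}\label{cor:rates}
Use one of the schedules \eqref{eq:sched} with $T=\frac1{100}\min\{1/(\sigma+\beta),\ \Seff/L\}$, and take $\alpha$ as in Theorem~\ref{thm:conv}. Then $\EE\,\Phi^{(t+1)}\le\varepsilon\Phi^{(1)}$ after
\[
t=O\Big(\Big(1+\frac\beta\sigma+\frac\kappa{\Seff}\Big)\log\frac1\varepsilon\Big)
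\]
iterations. Each iteration takes $K=O\big(\log(2+LT)/(1-\alpha_0)\big)$ communication rounds, or $K=O\big(\log(2+LT)/\sqrt{1-\alpha_0}\big)$ with Chebyshev mixing.
\end{corollary}

For example, take $S=m$ and $\beta=O(\sigma)$. Geometric warm-up then lowers the number of sample gradients per agent from $O((m+\kappa\sqrt m)\log(1/\varepsilon))$ to $O((m+\kappa\log(1+m))\log(1/\varepsilon))$.

\subsection{Optimality of the Schedules}

For a given problem and schedule, and with $\alpha=0$, define the asymptotic rate
\[
\rho=\limsup_{t\to\infty}\big(\EE f(\y^{(t)})-f^\star\big)^{1/t}.
\]
The schedules of Corollary~\ref{cor:rates} achieve $1-\rho\gtrsim(1+\beta/\sigma+\kappa/\Seff)^{-1}$. The converse is proved in Appendix~\ref{app:opt}.

\begin{theorem}[Matching lower bounds]\label{thm:opt}
Let $n\ge2$, $B\ge1$, $0<\sigma\le L$ and $0\le\beta\le L-\sigma$. There are a problem satisfying Assumption~\ref{as}, with $m\le\min\{B,\kappa\}$, and a starting point such that every schedule of budget $B$ has
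\[
1-\rho\le C\Big(1+\frac\beta\sigma+\frac{\kappa\log(1+B)}{B}\Big)^{-1}.
\]
If $\delta_s/b_s$ is non-increasing, the last term in parentheses can be replaced by $\kappa/\sqrt B$. For the linear schedule \eqref{eq:lin} with any $T$, it can be replaced by $\kappa/B^{2/3}$.
\end{theorem}

The problem is chosen before the schedule, so tuning the schedule to the problem does not help. The logarithm has a simple source. A stable schedule must draw $\Omega(L\tau)$ samples each time the elapsed time doubles, and there are about $\log_2(L\tau)$ doublings between $1/L$ and $\tau$.

\section{Conclusions}

A local solver that converges on its own need not remain stable when its outputs are averaged, even on identical and nearly quadratic data. For \NS{} we determined the local computation needed to prevent this, and showed that geometric warm-up attains it. Our lower bounds do not cover schedules that adapt to the observed samples or change between iterations. It would also be interesting to know whether the instability can occur for specific losses such as logistic regression.

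\appendix

\section{Basic Properties of the Inner Loop}

Fix an agent $j$ and condition on $(\bu^0,\bv^0)$. Define
\[
\be^s=\bv^s-\bv^0-\nabla f_j(\bu^s)+\nabla f_j(\bu^0),\qquad
\nu_s=\EE\|\bv^s\|^2,\qquad
\cE_s=\sum_{i=1}^s\delta_i\nu_{i-1}.
\]

\begin{lemma}\label{lem:energy}
The sequence $\be^s$ is a martingale with $\be^0=\bm0$, the sequence $\nu_s$ is non-increasing, and
\begin{equation}\label{eq:incr}
\EE\|\be^s-\be^{s-1}\|^2\le\frac1{b_s}\min\big\{L\delta_s(\nu_{s-1}-\nu_s),\ L^2\delta_s^2\nu_{s-1}\big\}.
\end{equation}
If every sample loss is $\frac12$-strongly convex, then also $\nu_s\le(1-\delta_s/2)\nu_{s-1}$.
\end{lemma}

\begin{proof}
Let $\bm q_{\z}=\nabla\ell(\bu^s;\z)-\nabla\ell(\bu^{s-1};\z)$, and let $\overline{\bm q}$ be its mean over $\mathcal B_s$. The point $\bu^s$ is determined before $\mathcal B_s$ is drawn. Hence $\be^s-\be^{s-1}$ is $\overline{\bm q}$ minus its conditional expectation, and its second moment is at most $\EE\|\bm q_{\z}\|^2/b_s$.

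Co-coercivity gives $\|\bm q_{\z}\|^2\le-L\delta_s\langle\bv^{s-1},\bm q_{\z}\rangle$. Since $L\delta_s\le1$, it follows that $\|\overline{\bm q}\|^2\le-\langle\bv^{s-1},\overline{\bm q}\rangle$. Therefore
\[
\|\bv^s\|^2\le\|\bv^{s-1}\|^2+\langle\bv^{s-1},\overline{\bm q}\rangle .
\]
Using co-coercivity again, we obtain $\EE\|\bm q_{\z}\|^2\le L\delta_s(\nu_{s-1}-\nu_s)$. Smoothness gives $\|\bm q_{\z}\|\le L\delta_s\|\bv^{s-1}\|$. Under strong convexity, $\langle\bv^{s-1},\overline{\bm q}\rangle\le-\frac12\delta_s\|\bv^{s-1}\|^2$.
\end{proof}

We also use the standard descent inequality. If $\nabla f$ is $\frac1{2\delta}$-Lipschitz, then
\begin{equation}\label{eq:descent}
f(\bu-\delta\bv)\le f(\bu)-\frac\delta2\|\nabla f(\bu)\|^2-\frac\delta4\|\bv\|^2+\frac\delta2\|\bv-\nabla f(\bu)\|^2 .
\end{equation}

\section{Proof of Theorem~\ref{thm:div}}\label{app:div}

Here and in Appendix~\ref{app:noise}, $\eta_0$ is taken small enough for each of finitely many numerical inequalities to hold. The constants $C$ do not depend on $\eta$.

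\paragraph{Step 1: choosing the scales.}
For $\theta\ge1/L$ we have $V(\theta)\le2\theta/L$, so $L\tau\ge\Lambda/2\ge\eta^{-4}$. Let $k\ge1$ be the power of two with $\eta^4L\tau/2<k\le\eta^4L\tau$, and put $\lambda=\eta^2L/k$. Divide the losses (and $L,\sigma$) by $\lambda$ and multiply the steps by $\lambda$. This changes neither the iterates nor $\Lambda$. We may therefore assume that
\begin{equation}\label{eq:norm}
L=k/\eta^2,\qquad k\delta_s\le\eta^2,\qquad\eta^{-2}\le\tau<2\eta^{-2},\qquad T\ge\eta^{-2},\qquad\sigma\le\eta^2 .
\end{equation}
Define
\[
R(h)=h^2\sum_{s=1}^S\frac{\delta_s^2}{b_s}e^{-hT_{s-1}} .
\]
Choose $\gamma^2\in\{k,k/2,k/4,\dots\}$ to maximize $R(4\gamma^2)$. A maximizer exists because $R>0$ and $R(h)\to0$ as $h\to0$. Put $G^2=kR(4\gamma^2)$. We claim that
\begin{equation}\label{eq:G}
R(\gamma^2)\le R(4\gamma^2)\qquad\text{and}\qquad\eta^{-2}\le G\le\gamma\le\sqrt k .
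\end{equation}
The first inequality holds by maximality. For each $\theta\ge1/L$, the grid $\{4k,2k,k,\dots\}$ contains some $h\in[\eta^2/\theta,2\eta^2/\theta)$, and this $h$ has $R(h)\ge\eta^4V(\theta)/(3\theta^2)$. Hence
\[
G^2\ge\frac{k\eta^4\Lambda}{3L\tau}\ge\frac{\eta^8\Lambda}6\ge\eta^{-4}.
\]
For $h\le4k$ we also have $R(h)\le\frac{h^2}Le^{h/L}\sum_s\delta_se^{-hT_s}\le2h/L$. Thus $G^2\le8\eta^2\gamma^2\le\gamma^2$, which proves \eqref{eq:G}.

\paragraph{Step 2: the instance.}
Write $\x=(a,\w)\in\RR\times\RR^k$, and put $A=\gamma a$ and $\X=(A,\w)$. The samples are the $m=2k$ vectors equal to $\pm\sqrt k$ times a standard basis vector of $\RR^k$. They satisfy $\EE\z=\bm0$ and $\EE\z\z^\top=\bI$. Define
\begin{equation}\label{eq:inst}
\ell(\x;\z)=\frac38\|\X\|^2+\frac18\big(A+\langle\z,\w\rangle\big)^2+\eta\varphi(\X),\qquad
\varphi(\X)=A\Big(\sqrt{1+\|\X\|^2}-1\Big).
\end{equation}
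Then $f(\x)=\Psi(\X)$, where $\Psi(\X)=\frac12\|\X\|^2+\eta\varphi(\X)$. Let $r=\sqrt{1+\|\X\|^2}$, and let $\bm\iota$ be the first basis vector. We have
\[
\nabla\varphi=(r-1)\bm\iota+\frac Ar\X,\qquad
\nabla^2\varphi=\frac{\bm\iota\X^\top+\X\bm\iota^\top}r+\frac Ar\Big(\bI-\frac{\X\X^\top}{r^2}\Big),
\]
so $\|\nabla^2\varphi\|\le3$. This proves (b) with $\bm H=\operatorname{diag}(\gamma^2,1,\dots,1)$. Since $1\le\gamma^2\le k$, it also gives
\begin{equation}\label{eq:hess}
\tfrac12\bI\preceq\nabla^2_{\x}\ell(\x;\z)\preceq2k\bI\preceq\tfrac L2\bI .
\end{equation}
Moreover $d=k+1\le m\le L\tau\le\min\{S,\kappa\}$, so (a) holds. The minimizer is $\bm0$, and $f^\star=0$.

The slope of the valley wall at $\x$ is measured by
\[
p(\x)=\partial_A\Psi(\X)=\gamma^{-1}\partial_af(\x)=A+\eta\big(r-1+A^2/r\big).
\]
Since $\|\w\|\le r\le1+|A|+\|\w\|$ and $A^2/r\le|A|$,
\begin{equation}\label{eq:valley}
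\big|p(\x)-A-\eta\|\w\|\big|\le\eta(1+2|A|).
\end{equation}
Since $\Psi$ is $2$-smooth with minimum $0$ at the origin,
\begin{equation}\label{eq:gap}
p(\x)^2/4\le f(\x)\le\|\X\|^2 .
\end{equation}
Call $\x$ \emph{excited} if $|p(\x)|\ge\eta(1+\|\X\|)/20$.

\paragraph{Step 3: one inner loop.}
With identical data and $\alpha=0$, induction gives $\bs_j^{(t)}=\nabla f(\y^{(t)})$. Each iteration thus averages $n$ independent inner loops started from one point with the exact gradient. The following key lemma, proved in Appendix~\ref{app:noise}, describes where such a loop ends.

\begin{lemma}\label{lem:noise}
Let $\y$ be excited. Run the inner loop on \eqref{eq:inst} from $\bu^0=\y$ and $\bv^0=\nabla f(\y)$. Let $\z_1,\dots,\z_B$ be the samples drawn, and let $\x$ be the output. There are deterministic numbers $c_1,\dots,c_B$ such that $\omega=(\sum_ic_i^2)^{1/2}$ and $\widehat\be=\sum_ic_i\z_i/\sqrt k$ satisfy
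\[
\omega\ge\frac{G|p(\y)|}{16}\ge\frac1{320\eta}
\qquad\text{and}\qquad
\EE\big\|\nabla f(\x)+(0,\widehat\be)\big\|^2\le C\eta^2\omega^2 .
\]
\end{lemma}

The vectors $\z_i/\sqrt k$ are independent symmetric unit vectors. Their pairwise inner products are uncorrelated, with mean zero and variance $1/k$. Hence $\EE(\|\widehat\be\|^2-\omega^2)^2\le2\omega^4/k$, and so
\[
\EE\big(\|\widehat\be\|-\omega\big)^2\le2\omega^2/k .
\]
The mean of $n$ independent copies of $\widehat\be$ has the same form, with $\omega/\sqrt n$ in place of $\omega$.

\paragraph{Step 4: averaging.}
Let $\y$ be excited. Let $\x_j=(a_j,\w_j)$, $A_j$ and $\widehat\be_j$ belong to agent $j$, and write $\ave$ for the mean over agents. Recall that $k\ge\eta^{-4}$ and $1/\sqrt n<0.71$. By Step~3 and Markov's inequality for second moments, with probability at least $1-C\eta^2\ge1-\eta$ we have
\begin{equation}\label{eq:event}
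\ave\big\|\nabla f(\x_j)+(0,\widehat\be_j)\big\|\le0.01\omega,\qquad
\ave\big|\|\widehat\be_j\|-\omega\big|\le0.01\omega,\qquad
\|\ave\widehat\be_j\|\le0.72\omega .
\end{equation}
Assume \eqref{eq:event}. Because $\nabla_{\w}f=(1+\eta A/r)\w$, we have $\|\w_j-\nabla_{\w}f(\x_j)\|\le2\eta\|\nabla_{\w}f(\x_j)\|$. It follows that $\ave\|\w_j+\widehat\be_j\|\le0.02\omega$, and therefore
\begin{equation}\label{eq:jensen}
0.97\omega\le\ave\|\w_j\|\le1.03\omega,\qquad\|\ave\w_j\|\le0.74\omega .
\end{equation}
The first coordinate in \eqref{eq:event} and $\gamma\ge\eta^{-2}$ give $\ave|p(\x_j)|\le\eta^2\omega$. Together with \eqref{eq:valley} and $1\le320\eta\omega$, this yields $\ave|A_j|\le C\eta\omega$.

Let $\y^+=\ave\x_j$, with rescaled coordinates $\X^+$. Apply \eqref{eq:valley} at $\y^+$ and at each $\x_j$. The terms linear in $A$ cancel, and we get
\[
p(\y^+)\le\ave p(\x_j)+\eta\big(\|\ave\w_j\|-\ave\|\w_j\|\big)+C\eta^2\omega
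\le-0.23\eta\omega+C\eta^2\omega\le-\frac{\eta\omega}{10}.
\]
Also $1+\|\X^+\|\le2\omega$. Hence $\y^+$ is excited, and
\[
|p(\y^+)|\ge\frac{\eta G}{160}|p(\y)|\ge4|p(\y)| .
\]

\paragraph{Step 5: iterating.}
Start at $A=1$, $\w=\bm0$. This point is excited and has $p\ge1$ and $0<f\le1$. Also $\y^{(1)}=\y^{(0)}$. Applying Step~4 conditionally $t$ times, we get $|p(\y^{(t+1)})|\ge4^t$ with probability at least $(1-\eta)^t$. On this event, \eqref{eq:gap} gives $f(\y^{(t+1)})\ge16^t/4\ge4^tf(\y^{(0)})$. \qed

\section{Proofs of Theorem~\ref{thm:conv} and Corollary~\ref{cor:rates}}\label{app:conv}

When $\Gamma$ is small the inner loop contracts the function value, which averaging does not increase. The following lemma is proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
Under the conditions of Theorem~\ref{thm:conv}, the output $\x$ of an inner loop started from any $(\bu^0,\bv^0)$ satisfies
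\[
\EE f(\x)-f^\star\le\Big(1-\frac{\sigma T}3\Big)\big(f(\bu^0)-f^\star\big)-\frac{\EE\|\x-\bu^0\|^2}{8T}+\frac{3T}2\|\bv^0-\nabla f(\bu^0)\|^2 .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:conv}}

Stack the agents' vectors at iteration $t$ into $\x,\y,\bs$, and let $\bP$ and $\bJ$ act blockwise. A superscript $+$ refers to iteration $t+1$. Write $\nabla F(\y)=(\nabla f_j(\y_j))_j$ and $\nabla f(\y)=(\nabla f(\y_j))_j$, and put
\[
\Delta=\sum_j\big(f(\y_j)-f^\star\big),\qquad\br=\bs-\nabla f(\y),\qquad c=\|\y-\bJ\y\|,\qquad D=\|\x-\y\| .
\]
With $Q=L(1+100LT)$, we have $\Phi=\Delta+2T\|\br\|^2+Qc^2$. Expectations are conditional on $(\y,\bs)$.

\paragraph{Consensus error.}
Since $\y^+-\bJ\y^+=(\bP-\bJ)\x$ and $\|\bP\|\le1$,
\begin{equation}\label{eq:cons}
(c^+)^2\le2\alpha^2(c^2+D^2),\qquad\|\y^+-\y\|\le D+(1+\alpha)c .
\end{equation}

\paragraph{Gradient estimation error.}
The tracking update preserves the identity $\bJ\bs=\bJ\nabla F(\y)$. Using also $\bJ\nabla F(\bJ\y)=\nabla f(\bJ\y)$, we can write
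\begin{align*}
\br^+={}&(\bP-\bJ)\br+(\bP-\bJ-\bI)\big(\nabla f(\y)-\nabla f(\bJ\y)\big)+\bJ\big(\nabla F(\y)-\nabla F(\bJ\y)\big)\\
&+\nabla(F-f)(\y^+)-\nabla(F-f)(\y).
\end{align*}
By \eqref{eq:cons} and $\beta\le L$, this gives $\|\br^+\|\le\alpha\|\br\|+4Lc+\beta D$. Hence
\begin{equation}\label{eq:track}
\|\br^+\|^2\le3\alpha^2\|\br\|^2+48L^2c^2+3\beta^2D^2 .
\end{equation}

\paragraph{Convergence error.}
The vectors $\y_j^+$ and $\x_j$ have the same mean $\overline\x$. By smoothness and convexity,
\[
\sum_jf(\y_j^+)\le nf(\overline\x)+\frac L2(c^+)^2\le\sum_jf(\x_j)+\frac L2(c^+)^2 .
\]

\paragraph{Combining the bounds.}
Sum Lemma~\ref{lem:local} over the agents, and use \eqref{eq:cons}, \eqref{eq:track} and $Q+L/2\le3Q/2$. This yields
\begin{align*}
\EE\Phi^+\le{}&\Big(1-\frac{\sigma T}3\Big)\Delta+\Big(\frac32+6\alpha^2\Big)T\|\br\|^2+\big(96L^2T+3\alpha^2Q\big)c^2\\
&-\Big(\frac18-6\beta^2T^2-3\alpha^2QT\Big)\frac{\EE D^2}T .
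\end{align*}
We have $6\beta^2T^2\le0.0006$ and $3\alpha^2QT\le300\alpha^2(1+LT)^2\le0.03$, so the last term can be dropped. The coefficients of $\|\br\|^2$ and $c^2$ are at most $0.97\cdot2T$ and $0.97Q$. Since $0.97\le1-\sigma T/3$, we conclude that $\EE\Phi^+\le(1-\sigma T/3)\Phi$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

We check the conditions on $\delta_s$ and $\Gamma$, using $LT\le\Seff/100$.
\begin{itemize}
\item For \eqref{eq:const}, $L\delta_s\le1/100$ and $\Gamma\le(LT)^2/S\le10^{-4}$.
\item For \eqref{eq:lin}, $T_s=Ts^2/S^2$ and $L\delta_s\le2\sqrt{LT\cdot LT_s}/S\le1/50$. Since $2\sqrt{LT_s}\le1+LT_s$, we get $\Gamma\le(LT)^{3/2}/S\le10^{-3}$.
\item For \eqref{eq:geo}, $1+LT_s=(1+LT)^{s/S}$ and $L\delta_s\le(1+LT_s)\log(1+LT)/S$. So both $L\delta_s$ and $\Gamma$ are at most $(1+LT)\log(1+LT)/S$. As $LT\le S/69$, this is at most $\big(LT+LT\log(1+S)\big)/S\le\frac1{69}+\frac1{100}<\frac1{30}$.
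\end{itemize}
Theorem~\ref{thm:conv} now applies with $1/(\sigma T)=100\max\{1+\beta/\sigma,\ \kappa/\Seff\}$. The bounds on $K$ follow from $\alpha\le\alpha_0^K$ for plain mixing and $\alpha\le2\exp(-K\sqrt{1-\alpha_0})$ for Chebyshev mixing. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Fix $\eta=\eta_0$ and put $C_0=6\eta_0^{-12}$.

\paragraph{Step 1: the instance.}
The loss is a sum of the following blocks, which act on disjoint groups of coordinates.
\begin{itemize}
\item[(i)] One block for each pair of powers of two with $1\le\gamma^2\le k\le\eta^4\min\{B,\kappa\}$. It is the loss \eqref{eq:inst} multiplied by $\eta^2L/k$, started at $A=1$, $\w=\bm0$.
\item[(ii)] A scalar block in which every sample loss is $\sigma x^2/2$, started at $1$.
\item[(iii)] A scalar block in which every sample loss of agent $j$ is $H_jx^2/2$, started at $1$. Here $H_j=\sigma$ for $\lceil n/2\rceil$ agents and $H_j=\sigma+\beta$ for the others.
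\end{itemize}
Let $m$ be the largest value of $2k$ in (i), or $1$ if there is none. Sample number $i$ uses sample number $i\bmod2k$ in each block of type (i). By \eqref{eq:hess}, Assumption~\ref{as} holds. The algorithm acts on each block as it would on that block alone, and the optimality gap is the sum of the gaps of the blocks.

Fix a schedule of budget $B$. We may assume $\rho<1$. Then $\Lambda<C_0$, since otherwise the instance of Theorem~\ref{thm:div} would be one of the blocks (i). In block (ii), each iteration multiplies the iterate by at least $\max\{0,1-\sigma T\}$. Hence
\begin{equation}\label{eq:slow}
1-\rho\le2\sigma\tau .
\end{equation}
We have $\sigma\tau\le1$ by definition. It remains to bound $\beta\tau$ and $L\tau$.

\paragraph{Step 2: bounding $\beta\tau$.}
In block (iii), the expected output of agent $j$ is $y^{(t)}-\phi_js_j^{(t)}$, where
\[
\phi_j=\frac1{H_j}\,\EE\Big[1-\prod_{i\le s}(1-\delta_iH_j)\Big]\in\Big[0,\frac1{H_j}\Big],\qquad
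s_j^{(t)}=\overline Hy^{(t-1)}+H_j\big(y^{(t)}-y^{(t-1)}\big).
\]
Here the expectation is over the output index $s$, and $\overline H=\ave H_j$. Thus $\mu_t=\EE y^{(t)}$ satisfies $\mu_0=\mu_1=1$ and
\[
\mu_{t+1}=q_1\mu_t-q_2\mu_{t-1},\qquad q_1=1-\ave(\phi_jH_j)\in[0,1],\qquad q_2=\ave\big(\phi_j(\overline H-H_j)\big).
\]
Let $\phi$ and $\phi'$ be the values of $\phi_j$ for $H_j=\sigma$ and $H_j=\sigma+\beta$, and let $\pi=\lceil n/2\rceil/n$. Then $q_2=\pi(1-\pi)\beta(\phi-\phi')$, where $\pi(1-\pi)\ge2/9$ and $\beta\phi'\le1$. The output index has $T_s\ge T/2$ with probability at least $1/2$, so $\phi\ge(1-e^{-\sigma\tau/2})/(2\sigma)\ge\tau/6$.

If $\beta\tau\ge36$, then $q_2>1$. The two characteristic roots are then complex conjugates of modulus $\sqrt{q_2}>1$, so $\mu_t$ is unbounded. This contradicts $\rho<1$. Hence $\beta\tau<36$.

\paragraph{Step 3: bounding $L\tau$.}
The bounds below are trivial if $L\tau<8$, so assume $L\tau\ge8$. From $\Lambda<C_0$ we have
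\begin{equation}\label{eq:V}
V(\theta)\le\frac{C_0\theta^2}{L\tau}\qquad\text{for all }\theta\ge1/L .
\end{equation}

\emph{Arbitrary schedules.} Let $\theta=2^i/L$ with $1\le i\le\log_2(L\tau)-1$. The steps with $T_{s-1}\in[\theta,2\theta)$ have total length at least $\theta-1/L\ge\theta/2$. Let $B_i$ be the number of samples they use. By the Cauchy--Schwarz inequality and \eqref{eq:V},
\[
\frac{\theta^2}4\le B_i\,V(2\theta)\le\frac{4C_0\theta^2B_i}{L\tau}.
\]
There are at least $\frac13\log_2(L\tau)$ such windows, and they are disjoint. Hence $L\tau\log_2(L\tau)\le48C_0B$, which gives $L\tau\le CB/\log(1+B)$.

\emph{Non-increasing $\delta_s/b_s$.} Let $s_0$ be the last index with $T_{s_0-1}<1/L$, so that $1/L\le T_{s_0}\le2/L$. Then $V(1/L)\ge\delta_{s_0}/(b_{s_0}L)$. By \eqref{eq:V}, $\delta_s/b_s\le C_0/(L^2\tau)$ for all $s\ge s_0$. Summing $b_s$ over $s>s_0$ gives
\[
B\ge\frac{L^2\tau}{C_0}\Big(T-\frac2L\Big)\ge\frac{(L\tau)^2}{2C_0}.
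\]

\emph{Linear schedules.} Here $B=S\ge L\tau$ and $s_0=\lceil S/\sqrt{LT}\rceil\le2S/\sqrt{L\tau}$. By the Cauchy--Schwarz inequality, $V(1/L)\ge1/(L^2s_0)$. So \eqref{eq:V} gives $L\tau\le C_0s_0$, and hence $(L\tau)^{3/2}\le2C_0B$.

Finally, $1/(\sigma\tau)$ equals $\kappa/(L\tau)$ and is at least $\max\{1,\beta/(36\sigma)\}$. Inserting these bounds in \eqref{eq:slow} proves all three claims. \qed

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Write $\bv^s=(g_s,\bv_{\w}^s)$, $p=p(\y)$ and $\cE=\cE_S$. Then $g_0=\gamma p$ and $\be^s=\bv^s-\nabla f(\bu^s)$. We show that most of $\be^s$ comes from the deterministic decay of $g_s$.

\subsection{Decomposing the estimation error}

Only the middle term of \eqref{eq:inst} depends on the sample. Hence $\be^s-\be^{s-1}$ is the batch mean of
\begin{equation}\label{eq:split}
-\frac{\delta_s}4\big(0,\ \gamma g_{s-1}\z\big)-\frac{\delta_s}4\Big(\gamma\langle\z,\bv_{\w}^{s-1}\rangle,\ (\z\z^\top-\bI)\bv_{\w}^{s-1}\Big).
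\end{equation}
Both terms are conditionally centered. By \eqref{eq:norm}, the second has conditional second moment
\begin{equation}\label{eq:second}
\frac{\delta_s^2}{16}(\gamma^2+k-1)\|\bv_{\w}^{s-1}\|^2\le\eta^2\delta_s\|\bv^{s-1}\|^2 .
\end{equation}
Let $\overline\z_i$ be the mean of batch $i$. For any adapted scalar sequence $h=(h_s)$, define
\begin{equation}\label{eq:N}
\bN^s[h]=-\frac\gamma4\sum_{i\le s}\delta_ih_{i-1}\,(0,\overline\z_i),
\qquad\text{so that}\qquad
\EE\|\bN^s[h]\|^2=\frac{k\gamma^2}{16}\sum_{i\le s}\frac{\delta_i^2}{b_i}\EE h_{i-1}^2 .
\end{equation}
Summing \eqref{eq:second} over the steps gives
\begin{equation}\label{eq:e1}
\EE\|\be^s-\bN^s[g]\|^2\le\eta^2\cE .
\end{equation}

\subsection{The sharp coordinate}

Integrate $\nabla^2\Psi=\bI+\eta\nabla^2\varphi$ along the step from $\bu^{s-1}$ to $\bu^s$. We obtain
\[
g_s=(1-\delta_s\gamma^2\chi_s)g_{s-1}-\delta_s\gamma\langle\bm d_s,\bv_{\w}^{s-1}\rangle+\xi_s .
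\]
Here $|\chi_s-1|\le3\eta$ and $\|\bm d_s\|\le3\eta$, and both are determined before batch $s$ is drawn. The term $\xi_s$ is the first coordinate of $\be^s-\be^{s-1}$, so its conditional variance is bounded by \eqref{eq:second}. Define
\[
\widehat g_s=g_0\prod_{i\le s}(1-\delta_i\gamma^2),\qquad
g'_s=g_0\prod_{i\le s}(1-\delta_i\gamma^2\chi_i),\qquad
g''_s=g_s-g'_s .
\]
Note that $\delta_i\gamma^2\le\eta^2$ for all $i$.

\paragraph{The main term.}
Set $(0,\widehat\be)=\bN^S[\widehat g]$. Since $\widehat g$ is deterministic, $\widehat\be$ has the form required by the lemma, and $\omega^2=\EE\|\widehat\be\|^2$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$ in \eqref{eq:N}, we find
\[
\omega^2\ge\frac{kp^2R(4\gamma^2)}{256}=\frac{G^2p^2}{256}.
\]
Let $\X$ be the rescaled coordinates of $\y$. Since $\y$ is excited, \eqref{eq:G} gives $G|p|/16\ge(1+\|\X\|)/(320\eta)$. This proves the first claim of the lemma. By \eqref{eq:gap}, it also shows that $f(\y)\le\omega^2$.

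\paragraph{The term $g'-\widehat g$.}
The ratio of the $i$th factors of $g'_s$ and $\widehat g_s$ is within $6\eta\delta_i\gamma^2$ of $1$. Therefore
\[
|g'_s-\widehat g_s|\le|g_0|e^{-\gamma^2T_s}\big(e^{6\eta\gamma^2T_s}-1\big)\le12\eta|g_0|e^{-\gamma^2T_s/2},
\]
where we used $e^{cx}-1\le ce^x$ for $c\in[0,1]$ and $x\ge0$. By \eqref{eq:N} and the first inequality in \eqref{eq:G},
\begin{equation}\label{eq:e2}
\EE\|\bN^s[g'-\widehat g]\|^2\le9\eta^2kp^2R(\gamma^2)\le9\eta^2G^2p^2\le C\eta^2\omega^2 .
\end{equation}

\paragraph{The term $g''$.}
This sequence starts at $0$ and obeys the same recursion as $g$. Apply the inequality $((1-\mu)x+y)^2\le(1-\mu)x^2+y^2/\mu$ with $\mu=\delta_s\gamma^2\chi_s\in[\delta_s\gamma^2/2,1]$. Adding the variance of $\xi_s$, we get
\[
\EE(g''_s)^2\le\Big(1-\frac{\delta_s\gamma^2}2\Big)\EE(g''_{s-1})^2+19\eta^2\delta_s\nu_{s-1}.
\]
Summing over $s$ gives $\gamma^2\sum_s\delta_s\EE(g''_{s-1})^2\le38\eta^2\cE$. By \eqref{eq:N} and $k\delta_s\le\eta^2$,
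\begin{equation}\label{eq:e3}
\EE\|\bN^s[g'']\|^2\le\eta^2\cE .
\end{equation}

The map $\bN^s$ is linear. Combining \eqref{eq:e1}, \eqref{eq:e2} and \eqref{eq:e3}, we obtain
\begin{equation}\label{eq:e4}
\EE\|\be^s-\bN^s[\widehat g]\|^2\le C\eta^2(\omega^2+\cE)\qquad\text{for all }s\le S .
\end{equation}

\subsection{Bounding the total energy}

Let $s_1$ be the first index with $T_{s_1}\ge1$. It exists by \eqref{eq:norm}, and $T_{s_1}\le2$. Since $\nu_s$ is non-increasing, $\nu_{s_1}\le\cE_{s_1}$. By \eqref{eq:hess} and Lemma~\ref{lem:energy}, $\delta_s\nu_{s-1}\le2(\nu_{s-1}-\nu_s)$. Hence $\cE\le\cE_{s_1}+2\nu_{s_1}\le3\cE_{s_1}$.

By \eqref{eq:hess}, the inequality \eqref{eq:descent} applies at every step. Sum it over $s\le s_1$, and use $f\ge0$ and \eqref{eq:e4}:
\[
\cE\le3\cE_{s_1}\le12f(\y)+12\max_s\EE\|\be^s\|^2\le C\omega^2+C\eta^2\cE .
\]
The quantity $\cE$ is finite, so $\cE\le C\omega^2$ once $\eta_0$ is small enough.

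\subsection{The output}

For each fixed $s$,
\[
\nabla f(\bu^s)+(0,\widehat\be)=\bv^s+(\be^S-\be^s)-\big(\be^S-\bN^S[\widehat g]\big).
\]
By \eqref{eq:incr}, $\EE\|\be^S-\be^s\|^2\le\nu_s$. Together with \eqref{eq:e4}, this gives
\[
\EE\|\nabla f(\bu^s)+(0,\widehat\be)\|^2\le6\nu_s+C\eta^2\omega^2 .
\]
The output index is independent of the samples, and $\nu_s$ is non-increasing. Under either option, the mean of $\nu_s$ over the output index is therefore at most $\cE/T\le C\eta^2\omega^2$. This proves the second claim. \qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

By the definition of $\Gamma$,
\[
\frac1{b_i}\le\frac\Gamma T\Big(\frac1{L^2\delta_i}+\frac{T_i}{L\delta_i}\Big).
\]
Insert this in \eqref{eq:incr}. Use the second entry of the minimum for the first summand, and the first entry for the second summand. This gives
\begin{equation}\label{eq:abel}
\EE\|\be^s\|^2\le\frac\Gamma T\sum_{i\le s}\big[\delta_i\nu_{i-1}+T_i(\nu_{i-1}-\nu_i)\big]\le\frac{2\Gamma}T\cE_s .
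\end{equation}
The last step is summation by parts: $\sum_{i\le s}T_i(\nu_{i-1}-\nu_i)=\cE_s-T_s\nu_s$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:move}
\EE\|\bu^s-\bu^0\|^2\le T\cE_s .
\end{equation}
Put $\br=\bv^0-\nabla f(\bu^0)$. Then
\[
\bv^i-\nabla f(\bu^i)=\br+\be^i+\nabla(f_j-f)(\bu^i)-\nabla(f_j-f)(\bu^0).
\]
For $i\le s$, the bounds \eqref{eq:abel} and \eqref{eq:move} therefore yield
\[
\EE\|\bv^i-\nabla f(\bu^i)\|^2\le3\|\br\|^2+3\Big(\frac{2\Gamma}T+\beta^2T\Big)\cE_s .
\]
Now apply \eqref{eq:descent} with $\|\nabla f\|^2\ge2\sigma(f-f^\star)$, and unroll it over the first $s$ steps. Every product of factors $1-\sigma\delta_i$ lies in $[0.99,1]$. Hence
\[
\EE f(\bu^s)-f^\star\le e^{-\sigma T_s}\big(f(\bu^0)-f^\star\big)-\Big(\frac{0.99}4-3\Gamma-\frac32\beta^2T^2\Big)\cE_s+\frac{3T}2\|\br\|^2 .
\]
The coefficient in parentheses is at least $1/8$, and \eqref{eq:move} bounds $\cE_s$ from below. Finally, average over the output index. We have $e^{-\sigma T_s}\le1-0.99\sigma T_s$. The mean of $T_s$ is $T$ under Option~I and $\sum_s\delta_sT_s/T\ge T/2$ under Option~II. So the mean of $e^{-\sigma T_s}$ is at most $1-\sigma T/3$. \qed

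\end{document}
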